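# An Exact 1/n Learning Curve for the MMD Posterior Bootstrap with Arbitrary Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MMD posterior bootstrap of Dellaporta et al. (2022) is designed for misspecified simulators. Their generalisation bound places a posterior draw, in expectation, within $O(n^{-1/2})$ of the smallest maximum mean discrepancy (MMD) that the model can achieve. We show that this remainder is $o(n^{-1/2})$ at every misspecified truth, and that its typical order is $1/n$. Take any bounded kernel and any model, and draw the truth from a Dirichlet process with concentration $a$ and arbitrary centre. The mean excess squared MMD is then at most $4(\sqrt a+\alpha)/(n-2)$, where $\alpha$ is the algorithm's own prior concentration. We identify the exact leading constant and show that no procedure improves the order $\sqrt a/n$. No convexity, curvature, identifiability or dimension condition is needed. For smooth kernels, the rate $1/n$ also holds for almost every density in an explicit family of perturbations, and the cost of contamination becomes quadratic instead of linear.

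## 1 INTRODUCTION

A simulator rarely reproduces the process that generated the data. A useful guarantee for simulator-based inference must therefore compare the fitted model with the best available approximation. It should also assume little about the model, whose geometry is usually unknown and non-convex.

Dellaporta et al. (2022) give such a guarantee for the MMD posterior bootstrap. This method draws a distribution from a Dirichlet process (DP) posterior and fits the simulator to it in MMD. Their main theorem holds for all models and all bounded kernels, with a remainder of order $n^{-1/2}$. To our knowledge, all faster rates for this method or its frequentist counterpart require structure such as convexity or a non-degenerate Hessian at the best fit.

This paper lowers the order for the same algorithm, without such structure. No uniform improvement of the order is possible, but the truths responsible for this are rare. Averaged over a DP centred at any distribution, the excess error is $O(1/n)$ for every model, and we compute its leading constant. The algorithm need not know this DP. We also give the asymptotically sharp form of the original bound, valid for every truth, and a $1/n$ bound for truths with densities.

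Section 2 recalls the algorithm and earlier guarantees, and Section 3 describes our approach. Section 4 states the results, and Section 5 shows that they are sharp. Proofs are in Appendix B.

## 2 BACKGROUND

Let $\mathcal X$ be a Polish space, $\mathbb P^*$ the true distribution and $\{\mathbb P_\theta:\theta\in\Theta\}$ the model. The index set $\Theta$ is arbitrary.

### 2.1 The MMD Posterior Bootstrap

A kernel $k$ with reproducing kernel Hilbert space $\mathcal H_k$ embeds a distribution as $\mu_{\mathbb P}=\int k(x,\cdot)\,\mathbb P(dx)$. Then $\mathrm{MMD}(\mathbb P,\mathbb Q)=\|\mu_{\mathbb P}-\mu_{\mathbb Q}\|$. We write $\mu_\theta$ for $\mu_{\mathbb P_\theta}$, and $\theta^*(\mathbb P)$ for a minimiser of $\mathrm{MMD}(\mathbb P,\mathbb P_\theta)$.

Fix a concentration $\alpha\ge0$, a centring measure $\mathbb F$ and a truncation level $T$. Given data $x_{1:n}$, the algorithm returns $\theta^*(\mathbb P)$, where

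$$\mathbb P=\sum_{i=1}^n w_i\delta_{x_i}+\sum_{t=1}^T\tilde w_t\delta_{\tilde x_t},\qquad \tilde x_{1:T}\overset{iid}\sim\mathbb F,\qquad (w,\tilde w)\sim\mathrm{Dir}\big(1,\dots,1,\tfrac\alpha T,\dots,\tfrac\alpha T\big).$$

The law of $\mathbb P$ given the data is denoted by $\hat\nu$. Put $N=n+\alpha$ and

$$C=\inf_\theta\mathrm{MMD}(\mathbb P^*,\mathbb P_\theta),\qquad \Delta_n=\mathbb E_{x_{1:n}}\mathbb E_{\mathbb P\sim\hat\nu}\,\mathrm{MMD}(\mathbb P^*,\mathbb P_{\theta^*(\mathbb P)})-C.$$

We call the model misspecified when $C>0$.

### 2.2 Existing Guarantees

Theorem 3 of Dellaporta et al. (2022) states that

$$\Delta_n\le\frac2{\sqrt n}+2\sqrt{\frac{2(n-1)+\alpha(\alpha+1)}{N(N+1)}}+2\sqrt{\frac{\alpha(\alpha+1)}{N(N+1)}}.\tag{1}$$

It builds on frequentist bounds of Briol et al. (2019) and Chérief-Abdellatif and Alquier (2022), whose constants were made variance-dependent by Wolfer and Alquier (2022). Later work carries the approach to measurement error (Dellaporta and Damoulas, 2023) and decision-making (Dellaporta et al., 2025). For estimating $\mu_{\mathbb P^*}$ itself, the order $n^{-1/2}$ is minimax optimal (Tolstikhin et al., 2017; Cribeiro-Ramallo et al., 2026).

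Fast rates in learning theory usually rest on Bernstein-type conditions (van Erven et al., 2015). For the posterior bootstrap, asymptotic normality is known under classical regularity conditions (Lyddon et al., 2019). Rates of the form $o(n^{-1/2})$ at each fixed distribution appear in binary classification (Hanneke and Xu, 2025; Hanneke and Moran, 2026). Theorem 4(ii) below is an analogue of that phenomenon.

## 3 METHODOLOGY

We work with the excess squared error

$$\mathcal E(\theta)=\mathrm{MMD}^2(\mathbb P^*,\mathbb P_\theta)-C^2,\qquad R_n=\mathbb E_{x_{1:n}}\mathbb E_{\mathbb P\sim\hat\nu}\,\mathcal E(\theta^*(\mathbb P)).$$

When $|k|\le1$ every MMD is at most $2$, so factorising the difference of squares gives

$$R_n/4\le\Delta_n\le R_n/(2C).\tag{2}$$

Under misspecification, $R_n$ and the remainder in (1) therefore have the same order.

To describe typical behaviour near an arbitrary distribution $\mathbb P_0$, we draw $\mathbb P^*\sim\mathrm{DP}(a,\mathbb P_0)$. Since $\mathbb E\,\mathrm{MMD}^2(\mathbb P^*,\mathbb P_0)\le1/(a+1)$, this is a perturbation of size at most $a^{-1/2}$. The pair $(a,\mathbb P_0)$ is a device of the analysis and is unrelated to $(\alpha,\mathbb F)$. The viewpoint comes from smoothed analysis (Spielman and Teng, 2004) and prevalence (Hunt et al., 1992).

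Our main tool is an exact identity for $\mathbb ER_n$ (Lemma 10). The last observation repeats an earlier one with probability $1-O(a/n)$, and a repeat leaves the law of the Bayesian bootstrap unchanged. We also use the fact that an exact posterior draw has the same marginal law as the truth, as in the analysis of Thompson sampling (Russo and Van Roy, 2014).

Our almost sure statements apply a maximal inequality to a convex function, one coordinate at a time. The finite-dimensional precedent is the almost everywhere differentiability of metric projections (Asplund, 1973), which rests on Alexandrov's theorem.

## 4 THEORY

We keep the assumptions of Dellaporta et al. (2022), and make separability and the existence of minimisers explicit.

**Standing Assumption 1.** The kernel is measurable, $|k|\le1$, and $\mathcal H_k$ is separable (as it is for any continuous kernel). For finitely supported $\mathbb P$, the minimiser $\theta^*(\mathbb P)$ exists and is chosen measurably as a function of $\mathbb P$.

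**Standing Assumption 2.** Given $\mathbb P^*$, the observations are independent with law $\mathbb P^*$.

In asymptotic statements, $\alpha$, $\mathbb F$ and $T$ are fixed.

### 4.1 Generalisation Error

Our main result holds for every model and every kernel.

**Theorem 3.** *Let $\mathbb P^*\sim\mathrm{DP}(a,\mathbb P_0)$, with $a>0$ and $\mathbb P_0$ arbitrary.*

*(i) For all $n\ge3$ and all $\alpha,\mathbb F,T$,*

$$\mathbb ER_n\le\frac{4(\sqrt a+\alpha)}{n-2}.$$

*(ii) Suppose that $\alpha=0$, or that $\mathbb F\ll\mathbb P_0$, or that $k$ is continuous and $\mathbb P_0$ has full support. Then*

$$\lim_{n\to\infty}n\,\mathbb ER_n=\kappa:=2a\,\mathbb E\big\langle\mu_{\mathbb P^*}-\mu_{\mathbb P_0},\ \mu_{\theta^*(\mathbb P^*)}\big\rangle\le2\sqrt a.$$

*If $\theta^*(\mathbb P^*)$ does not exist, the inner product means its limit along a minimising sequence. Almost surely, this limit exists and is the same for all such sequences.*

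*(iii) If $a\ge1$, then for almost every $\mathbb P^*$ and every $\eta>0$,*

$$R_n=O\big((\log n)^{2+\eta}/n\big).$$

By (2) and Markov's inequality, for each $n\ge3$ and with probability at least $1-\delta$ over the truth,

$$\mathbb E_{x_{1:n}}\mathbb E_{\mathbb P\sim\hat\nu}\,\mathrm{MMD}(\mathbb P^*,\mathbb P_{\theta^*(\mathbb P)})\le C+\frac{2(\sqrt a+\alpha)}{\delta\,C\,(n-2)}.$$

The left side is the quantity bounded by Dellaporta et al. (2022).

The constant $\kappa$ does not depend on $\alpha$, $\mathbb F$ or $T$. When minimisers exist, $\kappa/a$ is the mean excess error of the best fit to an independent copy of $\mathbb P^*$. Hence $1/n$ is the exact order unless that fit is almost surely optimal for $\mathbb P^*$ as well.

The next result involves no averaging. Let $\bar{\mathbb P}=(n\mathbb P^*+\alpha\mathbb F)/N$ and

$$s_n^2=\mathbb E_{x_{1:n}}\mathbb E_{\mathbb P\sim\hat\nu}\,\mathrm{MMD}^2(\mathbb P,\bar{\mathbb P}),\qquad v_n=\frac{2n+\alpha+\alpha^2/T}{N(N+1)},\qquad b_n=\frac\alpha N\mathrm{MMD}(\mathbb F,\mathbb P^*).$$

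**Theorem 4.** *For every $\mathbb P^*$:*

*(i) $s_n^2\le v_n$ and $C+\Delta_n\le\sqrt{s_n^2+b_n^2}+\sqrt{s_n^2+(C+b_n)^2}$.*

*(ii) $R_n=o(n^{-1/2})$. In particular, $\Delta_n=o(n^{-1/2})$ whenever $C>0$.*

Part (i) is never weaker than (1). It implies $\Delta_n\le2(\mathbb E\,\mathrm{MMD}^2(\mathbb P,\mathbb P^*))^{1/2}$, whereas (1) is proved by splitting $\mu_{\mathbb P}-\mu_{\mathbb P^*}$ into three pieces and bounding each in root mean square. The leading constant falls from $2+2\sqrt2$ to $2\sqrt2$, and to $\sqrt2$ for fixed $C>0$.

Draws from a DP are discrete. To cover truths with densities, we consider two settings:

- **(a)** $\mathcal X=[-1,1]^d$, the functions $k(\cdot,y)$ form a bounded subset of $C^{3d+1}$, and the model is arbitrary.
- **(b)** $\mathcal X=\mathbb R^d$, $k$ is Gaussian, and $\sup_\theta\int\|y\|^{6d+3}\,\mathbb P_\theta(dy)<\infty$.

Setting (b) includes the Gaussian location and g-and-k models with bounded parameter sets.

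**Theorem 5.** *In each setting there is a random absolutely continuous distribution $\mathbb W$, whose law depends only on $d$, with the following property. Fix any $\mathbb P_0$ and $\rho\in(0,1]$, and let $\mathbb P^*=(1-\rho)\mathbb P_0+\rho\mathbb W$. Almost surely there are $L<\infty$ and a kernel $k'$ with $|k'|\le1$ such that*

$$\mathcal E(\theta^*(\mathbb P))\le L\,\mathrm{MMD}_{k'}^2(\mathbb P,\mathbb P^*)\quad\text{for all finitely supported }\mathbb P.\tag{3}$$

*Consequently $R_n\le L(v_n+4\alpha^2/N^2)=O(1/n)$, simultaneously for all $n,\alpha,\mathbb F,T$. Moreover, $\Pr(L>u)\le K/(\rho u)$, where $K$ depends only on $d$, $k$ and the moment bound in (b).*

### 4.2 Posterior Consistency

Dellaporta et al. (2022, Theorem 4) obtain contraction at radius $C+M_n/\sqrt n$ for any $M_n\to\infty$. Each of our theorems reduces this radius.

**Corollary 6.** *Suppose $C>0$. Then $\hat\nu\big(\mathrm{MMD}(\mathbb P^*,\mathbb P_{\theta^*(\mathbb P)})>C+r_n\big)\to0$ in mean in each of the following cases:*

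- *$r_n=c/\sqrt n$ with any fixed $c>0$, for every truth;*
- *$r_n=(\log n)^3/n$, for almost every truth in Theorem 3(iii);*
- *$r_n=M_n/n$ with any $M_n\to\infty$, for almost every truth in Theorem 5.*

### 4.3 Robustness to Outliers

Inequality (3) is deterministic, so it also applies to contaminated data.

**Corollary 7.** *Suppose that (3) holds with $\tilde{\mathbb P}$ in the role of $\mathbb P^*$, and that $\tilde C=\inf_\theta\mathrm{MMD}(\tilde{\mathbb P},\mathbb P_\theta)>0$. If the data come from $(1-\epsilon)\tilde{\mathbb P}+\epsilon\mathbb Q$, with $\mathbb Q$ arbitrary, then*

$$\mathbb E_{x_{1:n}}\mathbb E_{\mathbb P\sim\hat\nu}\,\mathrm{MMD}(\tilde{\mathbb P},\mathbb P_{\theta^*(\mathbb P)})\le\tilde C+\frac L{2\tilde C}\Big[v_n+4\Big(\epsilon+\frac\alpha N\Big)^2\Big].$$

The contamination term in Corollary 5 of Dellaporta et al. (2022) is $4\epsilon$. For the truths covered here, a remainder of order $n^{-1/2}$ survives $O(n^{3/4})$ outliers instead of $O(n^{1/2})$.

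## 5 EXAMPLES

Three examples with linear kernels mark the limits of these results.

**Proposition 8.**

*(i) There are a two-element model and a centre $\mathbb P_0$ such that, for $2\le a\le n$ and $\mathbb P^*\sim\mathrm{DP}(a,\mathbb P_0)$, every randomised estimator satisfies $\mathbb E\,\mathcal E(\hat\theta)\ge\sqrt a/(20n)$.*

*(ii) Let $\alpha=0$ and $C\in[0,1)$. There are problems, one for each $n$, with approximation error $C$ and*
$$\Delta_n=(1+o(1))\big(\sqrt{v_n}+\sqrt{v_n+C^2}-C\big).$$

*(iii) Let $\alpha=0$ and $0<\epsilon_n\to0$. There are a fixed compact model and a fixed truth with $C>0$ such that $\limsup_n\sqrt n\,\Delta_n/\epsilon_n=\infty$.*

By (i), the posterior bootstrap with $\alpha=0$ attains the optimal worst-case order in both $a$ and $n$, even among procedures that know $(a,\mathbb P_0)$. By (ii), Theorem 4(i) is asymptotically sharp. By (iii), Theorem 4(ii) is the best rate that holds for all truths, so any $1/n$ theorem must exclude some of them.

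## 6 CONCLUSION

For a misspecified model, the remainder of the MMD posterior bootstrap is always $o(n^{-1/2})$ and is typically $O(1/n)$. In the well-specified case we improve only the constant in (1).

Like the original analysis, ours assumes exact minimisation and does not account for simulation or optimisation error. We have not determined whether the logarithm in Theorem 3(iii) is needed, or how far the smoothness in Theorem 5 can be lowered.

# Supplementary Material

## A NOTATION

For a finite measure $\sigma$, write $\sigma f=\int f\,d\sigma$ and $|\sigma|=\sigma(\mathcal X)$, and let $\theta^*(\sigma)=\theta^*(\sigma/|\sigma|)$. Define

$$g_\theta(x)=2\mu_\theta(x)-\|\mu_\theta\|^2\in[-3,1],\qquad\Psi(\sigma)=\sup_\theta\sigma g_\theta.$$

Since $\mathrm{MMD}^2(\mathbb P,\mathbb P_\theta)=\|\mu_{\mathbb P}\|^2-\mathbb Pg_\theta$, the parameter $\theta^*(\sigma)$ maximises $\sigma g_\theta$, and $\mathcal E(\theta)=\Psi(\mathbb P^*)-\mathbb P^*g_\theta$. Suprema over $\theta$ are measurable by separability. A sequence $(\theta_l)$ is *minimising* if $\mathcal E(\theta_l)\to0$.

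Take $e_i\sim\mathrm{Exp}(1)$, $\gamma_t\sim\mathrm{Gamma}(\alpha/T,1)$ and $\tilde x_t\sim\mathbb F$, independent of each other, of the truth and of the data. Put

$$G_n=\sum_{i\le n}e_i,\qquad\mathbb B_n=\frac1{G_n}\sum_{i\le n}e_i\delta_{x_i},\qquad\Lambda=\sum_{t\le T}\gamma_t\delta_{\tilde x_t},\qquad\hat\theta_n=\theta^*(G_n\mathbb B_n+\Lambda),$$

with $\Lambda=0$ if $\alpha=0$. Normalising $G_n\mathbb B_n+\Lambda$ gives a draw from $\hat\nu$, so $\hat\theta_n$ is the output of the algorithm. The variable $G_n$ is independent of $\mathbb B_n$. Also $\mathbb E[1/G_n]=1/(n-1)$ and $\mathbb E|\Lambda|=\alpha$. The empirical measure is $\mathbb P_n$.

## B PROOFS

### B.1 Preliminaries

For probability measures,

$$(\mathbb P-\mathbb Q)g_\theta=2\langle\mu_{\mathbb P}-\mu_{\mathbb Q},\mu_\theta\rangle\le2\,\mathrm{MMD}(\mathbb P,\mathbb Q).\tag{4}$$

Optimality of $\hat\theta=\theta^*(\mathbb P)$ gives, for every $\theta$,

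$$\mathcal E(\hat\theta)\le\mathcal E(\theta)+(\mathbb P-\mathbb P^*)(g_{\hat\theta}-g_\theta),\qquad\text{and hence}\qquad\mathcal E(\hat\theta)\le4\,\mathrm{MMD}(\mathbb P,\mathbb P^*).\tag{5}$$

If $\hat\theta$ maximises $\mathbb Pg_\theta$ only up to an error $\zeta$, both bounds hold with $\zeta$ added.

For finitely supported positive measures $\sigma\ne0$ and $\tau$, optimality of $\theta^*(\sigma+\tau)$ gives

$$0\le\Psi(\sigma)-\sigma g_{\theta^*(\sigma+\tau)}\le\tau\big(g_{\theta^*(\sigma+\tau)}-g_{\theta^*(\sigma)}\big)\le4|\tau|.\tag{6}$$

We use the following standard facts about $\mathbb P^*\sim\mathrm{DP}(a,\mathbb P_0)$ (Ferguson, 1973; Blackwell and MacQueen, 1973).

- $\mathbb P^*$ has the law of $\Gamma/|\Gamma|$, where $\Gamma$ is a gamma process with shape measure $a\mathbb P_0$. The mass $|\Gamma|$ is independent of $\Gamma/|\Gamma|$.
- Given $x_{1:m}$, $\mathbb P^*$ is a DP with shape measure $a\mathbb P_0+m\mathbb P_m$. Its conditional mean, which is also the conditional law of $x_{m+1}$, is $(a\mathbb P_0+m\mathbb P_m)/(a+m)$.
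- $\mathrm{Var}(\mathbb P^*f)=\mathrm{Var}_{\mathbb P_0}(f)/(a+1)$. Summing over an orthonormal basis of $\mathcal H_k$ gives $\mathbb E\,\mathrm{MMD}^2(\mathbb P^*,\mathbb P_0)\le1/(a+1)$.

**Lemma 9.** *Fix $\mathbb P^*$ and a bounded measurable map $\varphi$ into a separable Hilbert space. Averaging over the data and $\mathbb P\sim\hat\nu$, we have $\mathbb E[\mathbb P\varphi]=\bar{\mathbb P}\varphi$ and*

$$\mathbb E\|(\mathbb P-\bar{\mathbb P})\varphi\|^2\le\frac{2n\,\mathbb P^*\|\varphi\|^2+(\alpha+\alpha^2/T)\,\mathbb F\|\varphi\|^2}{N(N+1)}.$$

*Proof.* List the $n+T$ independent atoms as $y_l$, with weights $w_l$ and Dirichlet parameters $\beta_l$. Then $\mathbb Ew_l=\beta_l/N$ and $\mathbb Ew_lw_{l'}=(\beta_l\beta_{l'}+\beta_l1_{l=l'})/(N(N+1))$. Hence

$$N(N+1)\,\mathbb E\|\mathbb P\varphi\|^2=\mathbb E\Big\|\sum_l\beta_l\varphi(y_l)\Big\|^2+\sum_l\beta_l\mathbb E\|\varphi(y_l)\|^2\le N^2\|\bar{\mathbb P}\varphi\|^2+\sum_l(\beta_l^2+\beta_l)\mathbb E\|\varphi(y_l)\|^2.$$

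Divide by $N(N+1)$ and subtract $\|\bar{\mathbb P}\varphi\|^2$. ∎

Given $\mathbb P^*$, both $\mathbb P_m$ and $\mathbb B_m$ have mean $\mathbb P^*$. For $\mathbb P^*\sim\mathrm{DP}(a,\mathbb P_0)$, adding variances and using Lemma 9 with $\alpha=0$ therefore gives

$$\mathbb E\,\mathrm{MMD}^2(\mathbb P_m,\mathbb P_0)\le\frac1m+\frac1a,\qquad\mathbb E\,\mathrm{MMD}^2(\mathbb B_m,\mathbb P_0)\le\frac2m+\frac1a.\tag{7}$$

### B.2 Theorem 3(i) and (ii)

In this subsection, expectations include $\mathbb P^*$. Let $y\sim\mathbb P_0$ and the gamma process $\Gamma$ be independent of each other and of everything else. For $m=n-1\ge1$, put

$$\theta'_n=\theta^*(G_n\mathbb B_m+\Lambda),\qquad\theta''_n=\theta^*(G_m\mathbb B_m+\Lambda+e_n\delta_y).$$

**Lemma 10.** *We have $\mathbb ER_n=\frac a{n+a}\mathbb E[(\mathbb P_n-\mathbb P_0)g_{\hat\theta_n}]+D_n$, where*

$$D_n=\mathbb E\Psi(\mathbb P^*)-\frac m{m+a}\mathbb E[\mathbb B_mg_{\theta'_n}]-\frac a{m+a}\mathbb E[g_{\theta''_n}(y)].$$

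*Proof.* Given the data, $\hat\theta_n$ is independent of $\mathbb P^*$, whose conditional mean is $\mathbb P_n-\frac a{n+a}(\mathbb P_n-\mathbb P_0)$. The pairs $(x_i,e_i)$ are exchangeable, so $\mathbb E[\mathbb P_ng_{\hat\theta_n}]=\mathbb E[g_{\hat\theta_n}(x_n)]$. Thus

$$\mathbb ER_n=\frac a{n+a}\mathbb E[(\mathbb P_n-\mathbb P_0)g_{\hat\theta_n}]+\mathbb E\Psi(\mathbb P^*)-\mathbb E[g_{\hat\theta_n}(x_n)].$$

To compute the last term, condition on $x_{1:m}$. With probability $a/(m+a)$, the point $x_n$ is a fresh draw from $\mathbb P_0$. This case contributes $\mathbb E[g_{\theta''_n}(y)]$.

Otherwise $x_n=x_I$, with $I$ uniform on $\{1,\dots,m\}$. The weight on $x_i$ is then $W_i=e_i+e_n1_{i=I}$. Writing $|w|=\sum_iw_i$, the joint density of $(W,I)$ at $(w,i)$ is

$$\frac{w_i}me^{-|w|}=\frac{w_i}{|w|}\cdot\frac{|w|}me^{-|w|}.$$

Hence $\Pr(I=i\mid W)=W_i/|W|$. Moreover, $W/|W|$ is uniform on the simplex and independent of $|W|\sim\mathrm{Gamma}(n,1)$. So $\sum_iW_i\delta_{x_i}$ has the law of $G_n\mathbb B_m$, and $x_I$ is a draw from its normalisation. This case contributes $\mathbb E[\mathbb B_mg_{\theta'_n}]$. ∎

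*Proof of Theorem 3(i).* By (4) and (7), the first term in Lemma 10 is at most

$$\frac{2a}{n+a}\sqrt{\frac1n+\frac1a}\le\frac{2\sqrt a}n.$$

We turn to $D_n$. Jensen's inequality gives $\mathbb E\Psi(\mathbb P^*)\le\mathbb E\Psi(\mathbb B_m)$. Applying (6) with $\tau=\Lambda$ gives

$$\mathbb E[\Psi(\mathbb B_m)-\mathbb B_mg_{\theta'_n}]\le\frac{4\alpha}m,\qquad\mathbb E[\Psi(\mathbb B_m)-\mathbb B_mg_{\hat\theta_m}]\le\frac{4\alpha}{m-1}.$$

Applying (6) with $\tau=e_n\delta_y$ gives $g_{\theta''_n}(y)\ge g_{\hat\theta_m}(y)$, and the right side has mean $\mathbb E[\mathbb P_0g_{\hat\theta_m}]$. Combining these bounds, and then using (4) and (7),

$$D_n\le\frac{4\alpha}{m-1}+\frac a{m+a}\mathbb E[(\mathbb B_m-\mathbb P_0)g_{\hat\theta_m}]\le\frac{4\alpha}{m-1}+\frac{2\sqrt a}m\cdot\frac{\sqrt{m(m+2a)}}{m+a}.$$

The last fraction is at most $1$. Hence $\mathbb ER_n\le2\sqrt a/n+2\sqrt a/(n-1)+4\alpha/(n-2)$. ∎

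For the limit, let $\mathcal X_0$ be the set of $x$ such that $k(x,\cdot)$ lies in the support of the law of $k(y,\cdot)$ in $\mathcal H_k$. By separability, $\mathbb P_0(\mathcal X_0)=1$. So $\mathbb P^*$ and $\Gamma$ are almost surely concentrated on $\mathcal X_0$. Each hypothesis of part (ii) ensures the same for $\Lambda$.

**Lemma 11.** *For almost every $\mathbb P^*$ there is a function $g^*$ such that $g_{\theta_l}\to g^*$ pointwise on $\mathcal X_0$ along every minimising sequence.*

*Proof.* Let $g^+(x)$ and $g^-(x)$ be the limits, as $\delta\downarrow0$, of the supremum and infimum of $g_\theta(x)$ over $\{\theta:\mathcal E(\theta)<\delta\}$. Both are jointly measurable in $(\mathbb P^*,x)$ and $2$-Lipschitz in $k(x,\cdot)$. We must show that they agree on $\mathcal X_0$.

By conjugacy, $(\mathbb P^*,x_1)$ has the law of $(\sigma/|\sigma|,y)$ with $\sigma=\Gamma+e_1\delta_y$. If $\sigma g_{\theta_l}\to\Psi(\sigma)$, then every limit point of $g_{\theta_l}(y)$ is a subgradient at $t=e_1$ of the convex function $t\mapsto\Psi(\Gamma+t\delta_y)$. This function is differentiable outside a countable set. Since $e_1$ has a density and is independent of $(\Gamma,y)$, we get $g^+(x_1)=g^-(x_1)$ almost surely. The same holds at every $x_i$.

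Because $\sum_ma/(m+a)=\infty$, the sequence $(x_i)$ contains infinitely many independent fresh draws from $\mathbb P_0$. Their features are almost surely dense in the support defining $\mathcal X_0$. The Lipschitz property finishes the proof. ∎

*Proof of Theorem 3(ii).* By (4), Lemma 11 and dominated convergence, $\kappa$ is well defined and equals $a\,\mathbb E[(\mathbb P^*-\mathbb P_0)g^*]$. Also $\kappa\le2a\,\mathbb E\,\mathrm{MMD}(\mathbb P^*,\mathbb P_0)\le2\sqrt a$.

By the strong law in $\mathcal H_k$, both $\mathbb P_n$ and $\mathbb B_n$ converge to $\mathbb P^*$ in MMD almost surely. Moreover $G_n/n\to1$ and $e_n/n\to0$. By (5), the sequences $\hat\theta_n$, $\theta'_n$, $\theta''_n$ and $\theta^*(\mathbb B_m)$ are almost surely minimising. It follows from (4), Lemma 11 and bounded convergence that

$$\frac{na}{n+a}\mathbb E[(\mathbb P_n-\mathbb P_0)g_{\hat\theta_n}]\to\kappa.$$

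It remains to show that $(m+a)D_n\to0$. Given $x_{1:m}$, the measure $G_m\mathbb B_m+\Gamma$ is a gamma process with shape $m\mathbb P_m+a\mathbb P_0$. Its normalisation is an exact posterior draw, so it has the same marginal law as $\mathbb P^*$. Thus $\mathbb E\Psi(G_m\mathbb B_m+\Gamma)=(m+a)\mathbb E\Psi(\mathbb P^*)$. Since also $\mathbb E\Psi(G_m\mathbb B_m)=m\,\mathbb E\Psi(\mathbb B_m)$,

$$(m+a)D_n=\mathbb E\big[\Psi(G_m\mathbb B_m+\Gamma)-\Psi(G_m\mathbb B_m)\big]+m\,\mathbb E\big[\Psi(\mathbb B_m)-\mathbb B_mg_{\theta'_n}\big]-a\,\mathbb E[g_{\theta''_n}(y)].$$

We take the three terms in turn.

The first integrand lies between $\Gamma g_{\theta^*(\mathbb B_m)}$ and $\Gamma g_{\vartheta_m}+1/m$, where $\vartheta_m$ is any $1/m$-maximiser of $(G_m\mathbb B_m+\Gamma)g_\theta$. The sequence $\vartheta_m$ is minimising by (5), so the integrand tends to $\Gamma g^*$. It is dominated by $3|\Gamma|$. The first term therefore tends to $a\,\mathbb E[\mathbb P_0g^*]$.

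By (6), the second term lies between $0$ and $\mathbb E[(m/G_n)\,\Lambda(g_{\theta'_n}-g_{\theta^*(\mathbb B_m)})]$. We have $\mathbb E(m/G_n)^2=m/(m-1)$. The other factor tends to $0$ almost surely and is dominated by $4|\Lambda|\in L^2$. By Cauchy–Schwarz, this term tends to $0$.

The third term tends to $-a\,\mathbb E[\mathbb P_0g^*]$, which cancels the first. ∎

### B.3 Theorem 3(iii)

**Lemma 12.** *Suppose that $\mathbb P^*g_\theta=A_\theta+Zc_\theta$ for all $\theta$, where $A_\theta$ and $c_\theta$ are deterministic, $|c_\theta|\le b$, and $Z$ has a density bounded by $f$. Then there is a random variable $H\ge0$ with $\Pr(H>u)\le4bf/u$ such that, for all $\theta,\theta'$,*

$$|c_\theta-c_{\theta'}|\le\sqrt{2H}\,\big(\sqrt{\mathcal E(\theta)}+\sqrt{\mathcal E(\theta')}\big).$$

*Proof.* Let $\psi(t)=\sup_\theta(A_\theta+tc_\theta)$, with right derivative $\psi'$, and put

$$H=\sup_{t\ne Z}\frac{\psi'(t)-\psi'(Z)}{t-Z}.$$

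For a finite measure $\lambda$ on $\mathbb R$, the Hardy–Littlewood inequality states that the union of all intervals $I$ of positive length with $\lambda(I)>u\,\mathrm{length}(I)$ has Lebesgue measure at most $2\lambda(\mathbb R)/u$. The measure $d\psi'$ has mass at most $2b$, which gives the tail bound.

Integrating $\psi'$ gives, for every real $h$,

$$A_\theta+(Z+h)c_\theta\le\psi(Z+h)\le\psi(Z)+h\psi'(Z)+Hh^2/2.$$

That is, $h(c_\theta-\psi'(Z))\le\mathcal E(\theta)+Hh^2/2$. Optimising over $h$ yields $|c_\theta-\psi'(Z)|\le\sqrt{2H\mathcal E(\theta)}$. Now apply the triangle inequality. ∎

*Proof of Theorem 3(iii).* By Sethuraman (1994), $\mathbb P^*=\sum_jV_j\ell_j\delta_{z_j}$. Here $V_j\sim\mathrm{Beta}(1,a)$ and $z_j\sim\mathbb P_0$ are independent, and $\ell_j=\prod_{i<j}(1-V_i)$. Put

$$\mathbb S_j=\ell_j^{-1}\sum_{l\ge j}V_l\ell_l\delta_{z_l},\qquad\tau_j=\delta_{z_j}-\mathbb S_{j+1}.$$

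Then $\mathbb S_1=\mathbb P^*$ and $\mathbb S_j=\mathbb S_{j+1}+V_j\tau_j$.

Condition on all sticks and atoms except $V_j$. Then $\mathbb P^*$ is a fixed measure plus $\ell_jV_j\tau_j$. Since $a\ge1$, the variable $\ell_jV_j$ has density at most $a/\ell_j$. Lemma 12, with $c_\theta=\tau_jg_\theta$ and $b=4$, yields $H_j$ with $\Pr(\ell_jH_j>u)\le16a/u$. Hence $\mathbb E\sqrt{\ell_jH_j}\le8\sqrt a$, and

$$Y=\sum_jj^{-1-\eta/2}\sqrt{\ell_jH_j}<\infty\quad\text{almost surely}.$$

Now fix all sticks and atoms. Write $x_i=z_{I_i}$, with independent labels satisfying $\Pr(I_i=j)=V_j\ell_j$. Telescoping gives

$$\delta_{z_l}-\mathbb P^*=\sum_j\phi_j(l)\tau_j,\qquad\phi_j(l)=1_{l=j}-V_j1_{l\ge j}.$$

So $\mathbb B_n-\mathbb P^*=\sum_j\xi_j\tau_j$, where $\xi_j=\sum_i(e_i/G_n)\phi_j(I_i)$. Each $\phi_j(I_i)$ has mean $0$, variance $\ell_jV_j(1-V_j)$ and mean absolute value at most $2V_j\ell_j$. Since $\mathbb E\sum_i(e_i/G_n)^2=2/(n+1)$,

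$$\mathbb E\xi_j^2\le\ell_j/n,\qquad\mathbb E|\xi_j|\le2V_j\ell_j.$$

By (6), $\hat\theta_n$ maximises $\mathbb B_ng_\theta$ up to $4|\Lambda|/G_n$. Apply (5), use Lemma 12 for the coordinates $j<J$, and let $\mathcal E(\theta)\to0$. This gives

$$\mathcal E(\hat\theta_n)\le\sqrt{2\mathcal E(\hat\theta_n)}\sum_{j<J}\sqrt{H_j}\,|\xi_j|+8\sum_{j\ge J}|\xi_j|+\frac{4|\Lambda|}{G_n}.$$

Use $\sqrt{2\mathcal E}\,t\le\mathcal E/2+t^2$ and take expectations. Minkowski's inequality yields

$$R_n\le\frac{2Y^2J^{2+\eta}}n+32\ell_J+\frac{8\alpha}{n-1}.$$

By the strong law, $J^{-1}\log\ell_J\to-1/a$ almost surely. Taking $J=\lceil2a\log n\rceil$ makes $\ell_J\le1/n$ for large $n$. A sequence $\eta\downarrow0$ gives a single null set. ∎

### B.4 Theorem 4

*Proof.* Write $\xi=\mu_{\mathbb P}-\mu_{\mathbb P^*}$ and $\hat\theta=\theta^*(\mathbb P)$.

(i) Lemma 9 gives $s_n^2\le v_n$. It also gives $\mathbb E\|\mu_{\mathbb P}-z\|^2=s_n^2+\|\mu_{\bar{\mathbb P}}-z\|^2$ for each fixed $z$. For every $\theta$, optimality of $\hat\theta$ yields

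$$\|\mu_{\hat\theta}-\mu_{\mathbb P^*}\|\le\|\xi\|+\|\mu_{\mathbb P}-\mu_\theta\|.$$

Apply Jensen's inequality to both terms, use $\|\mu_{\bar{\mathbb P}}-\mu_{\mathbb P^*}\|=b_n$, and take the infimum over $\theta$.

(ii) For $\delta>0$ let $h_\delta(z)=\sup\{2\langle z,\mu_\theta\rangle:\mathcal E(\theta)\le\delta\}$, and let $h_0=\lim_{\delta\downarrow0}h_\delta$. The function $d_\delta=h_\delta-h_0$ is non-negative, positively homogeneous and $4$-Lipschitz. It decreases pointwise to $0$ as $\delta\downarrow0$.

If $4\|\xi\|\le\delta$, then (5) gives $\mathcal E(\hat\theta)\le\delta$, and therefore

$$\mathcal E(\hat\theta)\le h_\delta(\xi)+\inf_\theta\big[\mathcal E(\theta)-2\langle\xi,\mu_\theta\rangle\big]\le d_\delta(\xi).$$

Otherwise $\mathcal E(\hat\theta)\le4\|\xi\|\le16\|\xi\|^2/\delta$.

Let $\pi$ be an orthogonal projection of finite rank, and let $\omega(\delta)$ be the maximum of $d_\delta$ on the unit ball of its range. By Dini's theorem, $\omega(\delta)\to0$. In both cases,

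$$\mathcal E(\hat\theta)\le\omega(\delta)\|\xi\|+4\|(1-\pi)\xi\|+16\|\xi\|^2/\delta.$$

Apply Lemma 9 to $k(x,\cdot)$ and to $(1-\pi)k(x,\cdot)$. The biases are $O(1/n)$, so

$$\limsup_n\sqrt n\,R_n\le\sqrt2\,\omega(\delta)+4\Big(2\int\|(1-\pi)k(x,\cdot)\|^2\,\mathbb P^*(dx)\Big)^{1/2}.$$

Let $\delta\downarrow0$, and then let $\pi$ increase to the identity. The claim about $\Delta_n$ follows from (2). ∎

### B.5 Theorem 5

*Proof.* We first transfer the functions $\mu_\theta$ to the torus $\mathbb R^d/\mathbb Z^d$ through a map $\chi$.

In setting (a), take $\chi(u)_i=\cos(2\pi u_i)$. The functions $\mu_\theta\circ\chi$ are then bounded in $C^{3d+1}$, uniformly in $\theta$.

In setting (b), take $\chi(u)_i=\tan(\pi u_i)$ on $(-\frac12,\frac12)^d$. The inequality $1+\|x\|\le(1+\|x-y\|)(1+\|y\|)$ and the moment bound show that the derivatives of $\mu_\theta$ up to order $3d+1$ are $O((1+\|x\|)^{-6d-3})$, uniformly in $\theta$. Since $\partial_{u_i}=\pi(1+x_i^2)\partial_{x_i}$, those of $\mu_\theta\circ\chi$ are $O((1+\|x\|)^{-1})$. Extending by zero to the boundary again gives a bounded subset of $C^{3d+1}$ on the torus.

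Let $f_1,f_2,\dots$ be the non-constant elements of the real Fourier basis, with frequencies $l_j\in\mathbb Z^d\setminus\{0\}$. They satisfy $|f_j|\le\sqrt2$. The Fourier coefficients of $\mu_\theta\circ\chi$ obey $|c_j(\theta)|\le\beta_j:=K_0\|l_j\|^{-3d-1}$, with $K_0$ independent of $\theta$. If $\chi^-$ is a measurable right inverse of $\chi$, then

$$\mu_\theta(x)=c_0(\theta)+\sum_jc_j(\theta)f_j(\chi^-(x))\quad\text{uniformly on }\mathcal X.$$

Choose $\lambda_j\propto\|l_j\|^{-d-1/3}$ with $\sum_j\lambda_j=1/\sqrt2$, and independent $U_j\sim\mathrm{Unif}[-1,1]$. Define $\mathbb W$ as the image under $\chi$ of the probability density $1+\sum_j\lambda_jU_jf_j$.

Given $(U_i)_{i\ne j}$, we have $\mathbb P^*g_\theta=A_\theta+2\rho\lambda_jU_jc_j(\theta)$ with $A_\theta$ fixed. Lemma 12 yields $H_j$ with $\Pr(H_j>u)\le m_j/u$, where $m_j=\beta_j/(\rho\lambda_j)$. Since $\sqrt{m_j}\propto\rho^{-1/2}\|l_j\|^{-d-1/3}$, we have $\sum_j\sqrt{m_j}=K_1/\sqrt\rho$ for a finite constant $K_1$.

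Let $S=\sum_j\sqrt{H_j}$. For any event $D$,

$$\mathbb E\big[\sqrt{H_j}\,1_D\big]\le\int_0^\infty\min\{\Pr(D),m_j/t^2\}\,dt=2\sqrt{m_j\Pr(D)}.$$

Summing over $j$ with $D=\{S^2>u\}$ gives $\Pr(S^2>u)\le4K_1^2/(\rho u)$. In particular, $S<\infty$ almost surely.

Take any finitely supported $\mathbb P$, and put $\hat\theta=\theta^*(\mathbb P)$ and $\xi_j=(\mathbb P-\mathbb P^*)(f_j\circ\chi^-)$. By (5),

$$\mathcal E(\hat\theta)\le\mathcal E(\theta)+2\sum_j\big(c_j(\hat\theta)-c_j(\theta)\big)\xi_j.$$

Apply Lemma 12 to every term and let $\mathcal E(\theta)\to0$. With Cauchy–Schwarz, this gives

$$\mathcal E(\hat\theta)\le8\Big(\sum_j\sqrt{H_j}\,|\xi_j|\Big)^2\le8S\sum_j\sqrt{H_j}\,\xi_j^2.$$

This is (3) with $L=16S^2$ and

$$k'(x,x')=\frac1{2S}\sum_j\sqrt{H_j}\,f_j(\chi^-(x))f_j(\chi^-(x')),$$

where we take $k'=0$ if $S=0$. The tail bound holds with $K=64K_1^2$. Finally, Lemma 9 for $k'$ gives $\mathbb E\,\mathrm{MMD}_{k'}^2(\mathbb P,\mathbb P^*)\le v_n+4\alpha^2/N^2$. ∎

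### B.6 Corollaries 6 and 7

*Proof.* By Markov's inequality and (2), the posterior probability in Corollary 6 has mean at most $R_n/(2Cr_n)$. This tends to zero by Theorems 4(ii), 3(iii) and 5, respectively.

In Corollary 7, the mean of $\mathbb P$ is a mixture that gives weight at least $1-\epsilon-\alpha/N$ to $\tilde{\mathbb P}$. Lemma 9 therefore gives

$$\mathbb E\,\mathrm{MMD}_{k'}^2(\mathbb P,\tilde{\mathbb P})\le v_n+4(\epsilon+\alpha/N)^2.$$

Apply (3), and then the factorisation used in (2). ∎

### B.7 Proposition 8

*Proof.* In each example, $\mathcal X$ lies in a Euclidean unit ball, $k(x,x')=\langle x,x'\rangle$, and the model consists of point masses. The MMD is then the distance between means.

(i) Take $\mathcal X=\{-1,1\}$, both point masses, and $\mathbb P_0$ uniform. The mean $z$ of $\mathbb P^*$ has density $c(1-z^2)^{a/2-1}$ and variance $1/(a+1)$. A density bounded by $c$ has variance at least $1/(12c^2)$, so $c\ge\sqrt{a/12}$. On $|z|\le1/(2\sqrt n)$ the density is at least $c(1-z^2)^n\ge3c/4$.

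On that range, the Hellinger affinity bounds the total variation distance between the sample laws under $z$ and $-z$ by $\sqrt{1-(1-z^2)^n}\le1/2$. The two probabilities of choosing the wrong sign therefore sum to at least $1/2$. A wrong sign costs $4|z|$, so

$$\mathbb E\,\mathcal E(\hat\theta)\ge\frac{3c}4\int_0^{1/(2\sqrt n)}2z\,dz=\frac{3c}{16n}\ge\frac{\sqrt a}{20n}.$$

(ii) Let $\mathbb P^*$ be uniform on the unit sphere of $\mathbb R^n$, and fix $\eta\in(0,1)$. The model consists of the point $p=(C,0,\dots,0)$ and the sphere of radius

$$r=\sqrt{C^2+v_n}+(1-\eta)\sqrt{v_n},$$

which is below $1$ for large $n$.

Put $\xi=\sum_iw_ix_i$. We have $\sum_iw_i^2/v_n\to1$ in probability. Given the weights, the off-diagonal part of $\|\xi\|^2$ has mean $0$ and variance at most $2(\sum_iw_i^2)^2/n$. Thus $\|\xi\|=(1+o_P(1))\sqrt{v_n}$. By rotational symmetry, the first coordinate of $\xi$ is $o_P(\sqrt{v_n})$.

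Up to $o_P(\sqrt{v_n})$, the distance from $\xi$ to $p$ is therefore $\sqrt{C^2+v_n}$, and its distance to the sphere is smaller by $\eta\sqrt{v_n}$. The fit lies on the sphere with probability tending to one, so $\Delta_n\ge(1-o(1))(r-C)$. Let $\eta\to0$ slowly. Theorem 4(i) gives the matching upper bound.

(iii) Let $\mathbb P^*$ be uniform on the unit circle. Put $C=1/2$ and $\omega_j=4^{-j}C$ for $j\ge1$. Choose increasing integers $n_j\ge\omega_j^{-2}$ with $\epsilon_{n_j}\le\omega_j/j$, and set $t_j=\omega_j/\sqrt{n_j}$. The model consists of

$$p_j=\Big(\sqrt{C^2+t_j-\omega_j^2},\ \omega_j\Big),\qquad p_\infty=(C,0).$$

It is compact, and $p_j$ has excess error $t_j$. For $j<l\le\infty$, the first coordinate of $p_j-p_l$ is at most $\omega_j/4$ in absolute value, and the second is at least $3\omega_j/4$.

By the central limit theorem, $\sqrt n\,\xi=(n/G_n)\,n^{-1/2}\sum_ie_ix_i$ converges to a standard Gaussian vector. So the event $\{|\sqrt n\,\xi_1|\le1,\ \sqrt n\,\xi_2\ge2\}$ has probability at least some $q>0$ for large $n$.

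On this event, with $n=n_j$, we have $2\langle\xi,p_j-p_l\rangle>t_j$ for all $l>j$. Thus $\xi$ is closer to $p_j$ than to any such $p_l$, and the fit has excess error at least $t_j$. By (2), $\sqrt{n_j}\,\Delta_{n_j}/\epsilon_{n_j}\ge qj/4$ for large $j$. ∎
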